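\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[The Big Match under a fixed charge]
{The Big Match under a fixed translation-invariant charge:
an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Big Match with $0$--$1$ payoffs when the expected stage
payoffs are integrated against a finitely additive probability, or
charge, on the stages. Neyman (2026) found translation-invariant charges
$\rho$ and $\nu$, carried by disjoint sets, for which the lower value
under $\alpha\rho+(1-\alpha)\nu$ equals $\alpha/(1+\alpha)$ for all
$\alpha\in[0,1]$, so that the game has no value when $\alpha<1$. We give
a short, self-contained proof of his theorem, including its assertions
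about pure replies. The replies of Player~2 come from a union bound and
the pigeonhole principle, which replace the outer-measure arguments of
the original proof. The strategy of Player~1 is given by an explicit
recursion.
\end{abstract}

\maketitle

\section{Introduction}

Blackwell and Ferguson \cite{BF68} proved that the Big Match with
$0$--$1$ payoffs has limiting-average value $1/2$. Neyman \cite{Ney26}
studies the same game when the sequence of expected stage payoffs is
integrated against a translation-invariant charge. Evaluations by charges
had been considered for Markov decision processes in \cite{Ney23} and by
Flesch, Predtetchinski, Sudderth and Venel \cite{FPSV}. The upper value
of the Big Match remains $1/2$ under every charge. However, by
\cite[Theorem~10]{Ney26}, there are translation-invariant charges $\rho$
and $\nu$ with
\[
 \sup_\sigma\inf_\tau
 \bigl(\alpha\rho+(1-\alpha)\nu\bigr)(\sigma,\tau)
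 =\frac{\alpha}{1+\alpha}
 \qquad\text{for all }\alpha\in[0,1].
\]
We restate this result in full as Theorem~\ref{thm:main} and give a
simpler proof.

The main difficulty is to find a reply for Player~2. It should resemble a
random sequence of actions, so that Player~1 cannot time the absorption
well, and it should also play $L$ on a set of full $\nu$-mass. In
\cite{Ney26}, which contains the only earlier proof known to us, the
sequences with the second property are shown to form a set of outer
probability one. This uses inner regularity, Kolmogorov's zero-one law,
and a theorem on infinite products of sets of full outer measure
\cite[254L]{Fremlin}. The argument is related to the work of
Sierpi\'nski \cite{Sie38} and Talagrand \cite{Tal80} on nonmeasurable
filters. The strong law of large numbers then takes care of $\rho$, and
Player~1's guarantee is derived from Kohlberg's theorem on absorbing
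games \cite{Koh74}.

Our proof uses none of these results. It rests on the fact that the
probabilities of absorption at the various stages form a convergent
series. We split the stages into countably many classes and draw a random
sequence of actions. On the $k$th class, after a stage $n_k$, Player~2
may replace this sequence by any one of $r$ variants. If the $n_k$ grow
fast enough, the tails of the series outweigh the number of variants, and
a union bound gives one draw for which \emph{all} combinations of
variants are safe. Only then do the charges enter: in each class, the
pigeonhole principle selects a variant that plays $L$ on a set of large
enough mass. This is Lemma~\ref{lem:reply}, and it handles $\rho$ and
$\nu$ together.

Several ingredients are taken from earlier work. From \cite{Ney26} we
keep the elementary facts of Section~\ref{sec:game}, the charge $\rho$,
and the idea of placing $\nu$ on a set of density zero by an iterated
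ultrafilter limit. Our variants are cyclic shifts of uniform random
variables, as in the coupling of \cite[Lemma~11]{Ney26}. Player~1's
strategy, like that of \cite{BF68}, reacts to the past actions of
Player~2; its form and analysis come from the fixed-fraction betting
argument of Shafer and Vovk \cite[Ch.~3]{SV01}. Finally, we pass from
approximate to exact replies by the classical argument that Player~1 has
no optimal strategy in the Big Match.

\section{Charges and ultrafilter limits}\label{sec:charges}

\paragraph{Charges.}
Let $\mathbb N=\{1,2,\ldots\}$. By a \emph{charge} we mean a finitely
additive probability $\mu$ defined on all subsets of $\mathbb N$. Its
integral $\mu(g)=\int g_t\,d\mu(t)$ is a positive linear functional on
bounded sequences. We call $\mu$ \emph{diffuse} if finite sets are null;
sequences that tend to zero then have integral zero. We call $\mu$
\emph{translation-invariant} if $\mu(E+1)=\mu(E)$ for all
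$E\subseteq\mathbb N$. Such a charge is diffuse and satisfies
$\int g_{t+1}\,d\mu(t)=\mu(g)$.

\paragraph{Ultrafilter limits.}
Throughout, $\mathcal U$ is a fixed nonprincipal ultrafilter on
$\mathbb N$. The limit along $\mathcal U$ is a linear functional that
assigns to each bounded real sequence one of its subsequential limits.
Hence
\begin{equation}\label{eq:rho}
 \rho(g)=\lim_{N\to\mathcal U}\frac1N\sum_{t=1}^Ng_t
\end{equation}
is the integral of a translation-invariant charge $\rho$. This charge
vanishes on sets of density zero, and $\rho(g)$ is at least the
$\liminf$ of the averages in \eqref{eq:rho}.

\section{The Big Match}\label{sec:game}

The game is
\[
\begin{array}{c|cc}
  & L & R \\ \hline
T & 0 & 1 \\
B & 1^{*} & 0^{*}
\end{array}
\]
Player~1 chooses the row and maximizes, Player~2 chooses the column, and
past actions are observed. Once a starred entry is played, its payoff is
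received at that stage and at all later stages. Given behavioral
strategies $\sigma$ and $\tau$, let $\mu(\sigma,\tau)$ be the
$\mu$-integral of the sequence of expected stage payoffs. The lower and
upper values are
\[
 \underline v(\mu)=\sup_\sigma\inf_\tau\mu(\sigma,\tau),
 \qquad
 \overline v(\mu)=\inf_\tau\sup_\sigma\mu(\sigma,\tau).
\]

Before absorption Player~1 has played only $T$. A pure strategy of
Player~2 therefore amounts to a sequence $a\in\{L,R\}^{\mathbb N}$. A
general strategy $\tau$ amounts to a random sequence, namely the one that
$\tau$ generates against $T,T,\ldots$. We write $L(a)$ and $R(a)$ for the
sets of stages at which $a$ plays $L$ and $R$.

Fix $\sigma$, and denote by $p_t(a)$ the probability that absorption
occurs at stage $t$ against $a$. It is a function of
$a_1,\ldots,a_{t-1}$, and $\sum_tp_t(a)\le1$. The probabilities of
absorption at payoff $1$ and of no absorption are
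\[
 A(a)=\sum_{t\ge1}p_t(a)\mathbf1_{\{a_t=L\}},
 \qquad
 S(a)=1-\sum_{t\ge1}p_t(a).
\]
Thus, for every real $q$,
\begin{equation}\label{eq:gain}
 A(a)+qS(a)=q+\sum_{t\ge1}p_t(a)\bigl(\mathbf1_{\{a_t=L\}}-q\bigr).
\end{equation}
At stage $t$ the expected payoff against $a$ is
\begin{equation}\label{eq:stage}
\begin{split}
 g_t(a)&=\sum_{s\le t}p_s(a)\mathbf1_{\{a_s=L\}}
   +\Bigl(1-\sum_{s\le t}p_s(a)\Bigr)\mathbf1_{\{a_t=R\}}\\
 &=A(a)+S(a)\mathbf1_{\{a_t=R\}}+o(1)\qquad(t\to\infty).
\end{split}
\end{equation}
If $\mu$ is diffuse, it follows that
\begin{equation}\label{eq:payoff}
 \mu(\sigma,a)=A(a)+S(a)\,\mu(R(a)).
\end{equation}

The next lemma and its proof are due to Neyman \cite[Lemma~8]{Ney26}. We
need it only for the last sentence of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:upper}
Every charge $\mu$ satisfies $\overline v(\mu)=1/2$.
\end{lemma}

\begin{proof}
If $a$ is generated by fair coin tosses, the first line of
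\eqref{eq:stage} gives $\mathbb E g_t(a)=1/2$ for all $\sigma$ and $t$.
Conversely, given any random sequence $a$, let Player~1 play $T$ as long
as $\mathbb P(a_t=L)\le1/2$, and $B$ at the first stage, if any, at which
this fails. All the expected stage payoffs are then at least $1/2$.
\end{proof}

\section{The lower value under a fixed charge}

\begin{theorem}[Neyman \cite{Ney26}]\label{thm:main}
There are translation-invariant charges $\rho$ and $\nu$ and a set
$D\subseteq\mathbb N$, with $\rho(D)=0$ and $\nu(D)=1$, for which the
following holds. Let $\alpha\in[0,1]$ and
$\mu_\alpha=\alpha\rho+(1-\alpha)\nu$. Then
\begin{equation}\label{eq:value}
 \underline v(\mu_\alpha)
 =\sup_\sigma\inf_{\tau\ \mathrm{pure}}\mu_\alpha(\sigma,\tau)
 =\frac{\alpha}{1+\alpha}.
\end{equation}
If $\alpha>0$, every $\sigma$ admits a pure reply $\tau$ with
$\mu_\alpha(\sigma,\tau)\le\alpha/(1+\alpha)$. If $\alpha=0$, every
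$\sigma$ admits, for each $\varepsilon>0$, a pure reply $\tau$ with
$\nu(\sigma,\tau)<\varepsilon$.

In particular, the game has no value under $\mu_\alpha$ when $\alpha<1$,
and the set of its lower values under translation-invariant charges is
$[0,1/2]$.
\end{theorem}

\subsection*{One reply for countably many charges}

\begin{lemma}\label{lem:reply}
Let $D_0,D_1,\ldots$ be a partition of $\mathbb N$, and let
$u_0,u_1,\ldots$ be diffuse charges with $u_k(D_k)=1$. For every strategy
$\sigma$ of Player~1, every rational $q\in(0,1)$, and every
$\varepsilon>0$, there is a sequence $a\in\{L,R\}^{\mathbb N}$ such that
\[
 A(a)+qS(a)\le q+\varepsilon
 \qquad\text{and}\qquad
 u_k(L(a))\ge q\quad\text{for all }k\ge0.
\]
\end{lemma}

\begin{proof}
Write $q=m/r$ with $m,r\in\mathbb N$, and let $F=\{0,\ldots,r-1\}$. We
regard $x\in F^{\mathbb N}$ as the pure strategy that plays $L$ at stage
$t$ if and only if $x_t<m$, and write $p_t(x)$, $A(x)$, $S(x)$ and $L(x)$
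accordingly.

\medskip
\noindent\textbf{Step 1: Variants of a random sequence.}
Let $x_1,x_2,\ldots$ be independent and uniform on $F$. Since
$\sum_t\mathbb Ep_t(x)\le1$, there are stages $n_0<n_1<\cdots$ with
\[
 \sum_{t>n_k}\mathbb Ep_t(x)\le\frac{\varepsilon}{(2r)^{k+1}}
 \qquad(k\ge0).
\]
For each sequence $j=(j_0,j_1,\ldots)$ in $F$, define the variant $x^j$
by setting, for $t\in D_k$,
\[
 x^j_t=
 \begin{cases}
  x_t,&t\le n_k,\\
  (x_t+j_k)\bmod r,&t>n_k.
 \end{cases}
\]
For each fixed $j$, the sequence $x^j$ has the same distribution as $x$.

\medskip
\noindent\textbf{Step 2: A union bound.}
Put
\[
 Y=\sum_{t\le n_0}p_t(x)\bigl(\mathbf1_{\{x_t<m\}}-q\bigr),
 \qquad
 Z=\sum_{t>n_0}\max_jp_t(x^j).
\]
As $p_t(x)$ is independent of $x_t$, we have $\mathbb EY=0$. If
$n_k<t\le n_{k+1}$, then $p_t(x^j)$ depends on $j$ only through
$j_0,\ldots,j_k$. The maximum in $Z$ is then a maximum of $r^{k+1}$
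nonnegative random variables, each with mean $\mathbb Ep_t(x)$. Bounding
it by their sum, we get
\[
 \mathbb EZ
 \le\sum_{k\ge0}r^{k+1}\sum_{n_k<t\le n_{k+1}}\mathbb Ep_t(x)
 \le\sum_{k\ge0}\frac{\varepsilon}{2^{k+1}}=\varepsilon.
\]
Fix a realization $x$ with $Y+Z\le\varepsilon$. All its variants agree
with $x$ up to stage $n_0$, so \eqref{eq:gain} gives
\begin{equation}\label{eq:all}
 A(x^j)+qS(x^j)\le q+Y+Z\le q+\varepsilon
 \qquad\text{for every }j.
\end{equation}

\medskip
\noindent\textbf{Step 3: Choice of the variant.}
For each $k\ge0$, the $r$ sets
\[
 E_{k,i}=\{t\in D_k:\ t>n_k,\ (x_t+i)\bmod r<m\},\qquad i\in F,
\]
cover every point of $\{t\in D_k:t>n_k\}$ exactly $m$ times. That set has
$u_k$-mass one, so $\sum_{i\in F}u_k(E_{k,i})=m$. Choose $j_k$ with
$u_k(E_{k,j_k})\ge m/r=q$. Then $L(x^j)\supseteq E_{k,j_k}$ for every
$k$, and by \eqref{eq:all} the actions of $x^j$ form the required
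sequence.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{The two charges.}
Let $\rho$ be given by \eqref{eq:rho}. For $k\ge1$ put
\[
 D_k=\{2^n+k:n\ge k\},
 \qquad
 u_k(E)=\lim_{n\to\mathcal U}\mathbf1_E(2^n+k).
\]
The sets $D_k$ are pairwise disjoint, and $u_k$ is a diffuse
$\{0,1\}$-valued charge with $u_k(D_k)=1$. Define the charge
\[
 \nu(E)=\int u_k(E)\,d\rho(k).
\]
Since $u_{k+1}(E+1)=u_k(E)$ and $\rho$ is translation-invariant, so is
$\nu$. The set $D=\bigcup_{k\ge1}D_k$ has $\nu(D)=1$. It contains exactly
$n$ points of $[2^n,2^{n+1})$, so it has density zero and $\rho(D)=0$.
With $D_0=\mathbb N\setminus D$ and $u_0=\rho$, the hypotheses of
Lemma~\ref{lem:reply} hold.

From now on fix $\alpha\in[0,1]$ and put $c=\alpha/(1+\alpha)$, so that
$\alpha(1-c)=c$.

\medskip
\noindent\emph{Pure replies of Player~2.}
Given $\sigma$, a rational $q\in(c,1)$, and $\varepsilon>0$, take $a$
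from Lemma~\ref{lem:reply}. For $k\ge1$ the number $u_k(L(a))$ is
positive and hence equals $1$. Thus $\nu(R(a))=0$, while the case $k=0$
gives $\rho(R(a))\le1-q$. Therefore
$\mu_\alpha(R(a))\le\alpha(1-q)\le c<q$, and by \eqref{eq:payoff},
\[
 \mu_\alpha(\sigma,a)\le A(a)+qS(a)\le q+\varepsilon.
\]
Letting $q\downarrow c$ and $\varepsilon\downarrow0$, we obtain
\begin{equation}\label{eq:inf}
 \inf_a\mu_\alpha(\sigma,a)\le c\qquad\text{for every }\sigma.
\end{equation}
For $\alpha=0$ this is the assertion about pure replies.

Suppose that $\alpha>0$. If $p_t(L,L,\ldots)=0$ for all $t$, the reply
$L,L,\ldots$ yields $0$. Otherwise, let $t$ be the first stage with
$\eta=p_t(L,L,\ldots)>0$. Let Player~2 play $L$ before stage $t$, then
$R$ at stage $t$, and then a sequence $a'$. With probability $\eta$ the
game is absorbed at payoff $0$ at stage $t$. With probability $1-\eta$ it
reaches the history $(T,L),\ldots,(T,L),(T,R)$, after which $\sigma$
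continues as some strategy $\sigma'$. By translation invariance the
payoff is $(1-\eta)\mu_\alpha(\sigma',a')$. By \eqref{eq:inf}, its
infimum over $a'$ is at most $(1-\eta)c<c$. So some pure reply yields
less than $c$.

\medskip
\noindent\emph{A strategy of Player~1.}
Let $0<\varepsilon\le1/2$. For a sequence $a$, put
$y_t=\mathbf1_{\{a_t=L\}}-c$ and define recursively
\[
 W_0=\varepsilon,\qquad
 p_t=\min\Bigl\{\varepsilon W_{t-1},\,1-\sum_{s<t}p_s\Bigr\},\qquad
 W_t=W_{t-1}+p_ty_t.
\]
By induction, $p_t\ge0$, $\sum_{s\le t}p_s\le1$, and
$W_t\ge(1-\varepsilon)W_{t-1}>0$. Also, $p_t$ is determined by
$a_1,\ldots,a_{t-1}$. Hence the $p_t$ are the absorption probabilities of
the strategy $\sigma$ that plays $B$ at stage $t$ with conditional
probability $p_t/(1-\sum_{s<t}p_s)$, where $0/0=0$. By \eqref{eq:gain},
\begin{equation}\label{eq:safe}
 A(a)+cS(a)=c+\lim_{t\to\infty}(W_t-W_0)\ge c-\varepsilon
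 \qquad\text{for every }a.
\end{equation}

If $S(a)>0$, then $p_t$ never equals the second term of the minimum, so
$p_t=\varepsilon W_{t-1}$ for all $t$. Since $1+z\ge e^{z-z^2}$ for
$|z|\le1/2$,
\[
 1\ge p_{N+1}=\varepsilon^2\prod_{t=1}^N(1+\varepsilon y_t)
 \ge\varepsilon^2
 \exp\Bigl(\varepsilon\sum_{t=1}^Ny_t-N\varepsilon^2\Bigr).
\]
Thus $\limsup_N\frac1N\sum_{t\le N}y_t\le\varepsilon$, that is,
\begin{equation}\label{eq:frequency}
 \liminf_{N\to\infty}\frac1N\sum_{t=1}^N\mathbf1_{\{a_t=R\}}
 \ge1-c-\varepsilon
 \qquad\text{whenever }S(a)>0.
\end{equation}

Now let $\tau$ be any strategy of Player~2, let $a$ be its random
sequence, and put $h_t=\mathbb E\bigl[S(a)\mathbf1_{\{a_t=R\}}\bigr]$. By
\eqref{eq:stage} and bounded convergence, the expected payoff at stage
$t$ is $\mathbb EA+h_t+o(1)$. By \eqref{eq:frequency} and Fatou's lemma,
$\rho(h)\ge(1-c-\varepsilon)\mathbb ES$. Since $\nu(h)\ge0$,
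\eqref{eq:safe} gives
\[
 \mu_\alpha(\sigma,\tau)
 \ge\mathbb EA+\alpha(1-c-\varepsilon)\mathbb ES
 \ge\mathbb E[A+cS]-\varepsilon
 \ge c-2\varepsilon.
\]
Hence $\underline v(\mu_\alpha)\ge c$, which together with \eqref{eq:inf}
proves \eqref{eq:value}.

Finally, by Lemma~\ref{lem:upper}, every charge $\mu$ has
$0\le\underline v(\mu)\le\overline v(\mu)=1/2$. As $\alpha$ runs through
$[0,1]$, the number $c$ runs through $[0,1/2]$, and $c<1/2$ for
$\alpha<1$. The last sentence of the theorem follows.
\end{proof}

\begin{remark}
Our $\nu$ is defined differently from the charge $\nu$ of \cite{Ney26},
but the proof applies to the latter as well. That charge is the
$\mathcal U$-limit in $k$ of the averages $\frac1k\sum_{i=1}^ku_{k,i}$,
where
\[
 u_{k,i}(E)=\lim_{n\to\mathcal U}\mathbf1_E\bigl(n^4+k(k-1)+i\bigr).
\]
The $u_{k,i}$ are diffuse and $\{0,1\}$-valued. They are carried by the
pairwise disjoint sets $\{n^4+k(k-1)+i:n\ge k\}$, whose union has density
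zero. Lemma~\ref{lem:reply}, applied to $\rho$ and an enumeration of the
$u_{k,i}$, again gives $\rho(R(a))\le1-q$ and $\nu(R(a))=0$. The rest of
the proof is unchanged.
\end{remark}

\end{document}
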